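# Comparison of Error Distributions in Semiparametric Additive Regression Models with a Rough Component

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the model $y=x\beta+g(t)+$ error, with an iid design and $g$ of Hölder smoothness $s$ in $d$ variables. When can a sample with error density $f$ be converted, with vanishing total variation error, into a sample with error density $h$? The known answer in terms of Fisher information requires $s>d/2$. For known, sufficiently regular densities we give the answer for $s<d/2$, apart from critical cases. It is determined by the convex order between the vectors of the first $\lfloor d/(2s)\rfloor$ Bhattacharyya scores of $f$ and $h$. For log-concave densities and $d/4<s<d/2$ this is the dispersive order. For analytic densities, conversion at every smoothness requires $h$ to be a convolution of $f$. When $d/(2s)$ is not an integer, we also find the exact variance threshold for conversion to normal errors.

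Cuzick (1992) showed that, for estimating $\beta$ in the semiparametric additive model, errors with Fisher information $I$ are as good as normal errors with variance $1/I$, even when their distribution is unknown [see also Schick (1993)]. Behind this lies a broader question: is Fisher information the right way to compare error distributions for every inference about the regression?

Grama and Nussbaum (2002) proved that it is, in Le Cam's sense, for regular known densities and a regression function of one variable with smoothness $s>1/2$. Cai and Zhou (2009) used local medians to reduce unknown symmetric errors to normal ones when $s>3/4$. In $d$ variables, equivalence theory requires $s>d/2$ [Reiß (2008)]. At and below this smoothness there are counterexamples to equivalence [Efromovich and Samarov (1996), Brown and Zhang (1998)]. There are also conversions of single observations, which need no smoothness [Lou, Bresler and Pananjady (2024)]. These concern particular densities, and their error bounds require the normal variance to grow with the sample size.

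I know of no criterion for comparing two error distributions below $d/2$, and this paper gives one. As $s$ decreases, Fisher information is replaced by a sequence of increasingly demanding orders. The first agrees, for log-concave densities, with the order of Lehmann (1988). Their limit, for analytic densities, is the order of Boll (1955).

## 1. Statement of the results

Consider the model

$$y_i=x_i\beta+g(t_i)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1}$$

The $(x_i,t_i)$ are iid copies of $(X,T)\in[0,1]\times[0,1]^d$. Assume that $T$ has a density bounded away from zero and infinity, and that $\operatorname{Var}(X|T)$ is bounded away from zero. The errors are iid and independent of the design. The parameters satisfy $|\beta|\le L$ and $\|g\|_s\le L$, where $\|\cdot\|_s$ is the Hölder norm of order $s$.

Let $P^f_{\beta,g}$ be the law of the $n$ triples when the errors have density $f$. Le Cam's deficiency is

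$$D_n(f,h)=\inf_{\mathcal K}\ \sup_{\beta,g}\ \|\mathcal KP^f_{\beta,g}-P^h_{\beta,g}\|_{\rm TV}\in[0,1],$$

where $\mathcal K$ ranges over Markov kernels. If $D_n(f,h)\to0$, every procedure for errors $h$ can be matched asymptotically under errors $f$, for every loss bounded by one.

Put $\varphi_j^f=(-1)^jf^{(j)}/f$. Call $f$ *regular of order $k$* if it is positive and $k+2$ times continuously differentiable, $\varphi^f_1,\dots,\varphi^f_{k+1}$ have moments of all orders under $f$, and for some $r>0$

$$\sup_{|u|\le r}\int \frac{f^{(k+2)}(x-u)^2}{f(x)}\,dx<\infty .$$

Normal, logistic and Student densities are regular of every order. So are normal location mixtures with compactly supported mixing distribution. Define the vector of Bhattacharyya (1946) scores

$$S_k(f)=\big(\varphi^f_1(\varepsilon),\dots,\varphi^f_k(\varepsilon)\big),\qquad \varepsilon\sim f .$$

Write $U\preceq V$ if $EG(U)\le EG(V)$ for all convex $G$. Let $\nu_\sigma$ be the $N(0,\sigma^2)$ density, and set

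$$\rho_k(f,h)=\sup\{\rho\ge0:\rho S_k(h)\preceq S_k(f)\},\qquad \sigma_k(f)=\inf\{\sigma>0:S_k(\nu_\sigma)\preceq S_k(f)\},$$

with $\inf\emptyset=\infty$.

**THEOREM.** *Consider the model (1) with $0<s\le d/2$. Let $k=\lfloor d/(2s)\rfloor$, and let $f$ and $h$ be regular of order $k$.*

(a) *If $\rho_k(f,h)>1$, then $D_n(f,h)\to0$.*

(b) *If $\sigma>\sigma_k(f)$, then $D_n(f,\nu_\sigma)\to0$.*

(c) *Suppose $S_k(h)\preceq S_k(f)$ fails, as it does when $\rho_k(f,h)<1$, or when $h=\nu_\sigma$ with $\sigma<\sigma_k(f)$. If $d/(2s)$ is not an integer, then $D_n(f,h)\to1$. If it is an integer, then $\lim_{L\to\infty}\liminf_nD_n(f,h)=1$.*

The first range below $d/2$ has an explicit answer. Let $h_\sigma(x)=\sigma^{-1}h(x/\sigma)$, and let $F,H$ be the distribution functions of $f,h$.

**COROLLARY 1.** *Let $d/4<s<d/2$, let $f,h$ be regular of order 1, and put $\sigma^*=1/\rho_1(f,h)$. Then $D_n(f,h_\sigma)$ tends to 0 for $\sigma>\sigma^*$ and to 1 for $\sigma<\sigma^*$. If $f$ and $h$ are log-concave, then*

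$$\sigma^*=\sup_{0<u<1}\frac{h(H^{-1}(u))}{f(F^{-1}(u))}, \tag{2}$$

*the Lipschitz constant of $F^{-1}\circ H$.*

Call $f$ *analytic* if it is regular of every order and $\sum_jr^j\|f^{(j)}\|_1/j!<\infty$ for some $r>0$.

**COROLLARY 2.** *For analytic $f$ and $h$, $D_n(f,h)\to0$ for every $s>0$ if and only if $h=f*\mu$ for a probability measure $\mu$.*

**PROPOSITION.** *Let $f$ be regular of every order, with Fisher information $I$. Then $I^{-1/2}\le\sigma_1(f)\le\sigma_2(f)\le\cdots$, and the following hold.*

(a) *If $\varphi_1^f$ is bounded, then $\sigma_1(f)=\infty$.*

(b) *If the tilted densities proportional to $e^{wx}f(x)$ exist for all real $w$ and have uniformly bounded variances, then every $\sigma_k(f)$ is finite.*

(c) *If $f$ is analytic and not normal, then $\sigma_k(f)\to\infty$.*

**REMARKS.** (i) For $s<d/2$, logistic errors cannot be converted to normal errors of any fixed variance, however large their Fisher information. (The proof of part (c) of the Theorem applies with any integer $k<d/(2s)$.) A nontrivial location mixture of two normal densities can be converted at every smoothness, but its variance threshold has infinitely many jumps as $s\downarrow0$.

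(ii) The convex order of first scores appears in Torgersen's local comparison of experiments with a real parameter [see Torgersen (1991)]. The condition $\sigma^*\le1$ in (2) is the dispersive order, which Lehmann (1988) obtained for monotone decision problems about one location parameter. In Corollary 1 it governs all bounded decision problems over the whole parameter set.

(iii) Converting observations one at a time after a preliminary fit would prove (a) with $k+1$ scores in place of $k$. The main work is to dispense with the last score, so that the sufficient and necessary conditions meet. For this we use local smoothers with the two properties singled out in Remark (iii) of Cuzick (1992): small weights and small bias.

Three other devices are borrowed. Localization by two half-samples follows Nussbaum (1996). Products of residuals from separate subsamples are used for bias reduction by Newey and Robins (2018). Passing from a signed kernel to its positive part follows Lou, Bresler and Pananjady (2024).

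(iv) The critical cases $\rho_k=1$ and $\sigma=\sigma_k$ are not decided in general. For $k=1$, and for normal $h$ at every $k$, this leaves at most one scale of $h$ undecided. For other $h$ and $k\ge2$ it may leave more. The kernels constructed below depend on $f$, and no adaptive version is claimed. The negative results hold all the more when $f$ is unknown.

(v) The proofs also apply when the term $x\beta$ is deleted from (1).

## 2. Proof of the theorem

Put $\alpha=s/d$. Constants $C$ and $O$-terms are uniform in $n$, $\beta$ and $g$. Regularity and Taylor's formula give

$$\frac{f(x-u)}{f(x)}=1+\sum_{j=1}^{k+1}\frac{u^j}{j!}\varphi_j^f(x)+O(|u|^{k+2})\quad\text{in }L_2(f), \tag{3}$$

and likewise for $h$. Integrating (3) shows that these scores have mean zero.

### Part (c)

There is a convex $G$ with

$$G_h:=EG(S_k(h))>G_f:=EG(S_k(f)).$$

By monotone approximation and subtraction of a constant, we may assume that $G(0)=0$ and that $G(z)=\max_l(b_{l0}+\sum_{j=1}^kb_{lj}z_j)$ is a finite maximum.

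Fix $M>1$ and cut $[0,1]^d$ into $\lceil(Mn)^{1/d}\rceil^d$ equal cubes $J$. Take a smooth function $K$, supported inside the unit cube, with $0\le K\le1$ and $K=1$ on a set of volume at least $1-1/M$. Let $K_J$ be its rescaling to $J$. Use the prior

$$\beta=0,\qquad g=\eta\sum_J\omega_JK_J,\qquad \eta=Ln^{-\alpha}/C_M,$$

with $\omega_J$ independent and uniform on $\{0,1/k,\dots,1\}$. For a suitable constant $C_M$, $\|g\|_s\le L$. In the rest of this part, $C$ does not depend on $M$ or $L$, and $n$ is so large that $\eta\le1$.

Solving a Vandermonde system gives functions $w_l$, bounded by $C$, such that

$$E\{w_l(\omega)\omega^j\}=j!\,b_{lj}\eta^{k-j},\qquad 0\le j\le k. \tag{4}$$

A decision selects an index $l_J$ for each cube. It *wins* if its gain $\sum_Jw_{l_J}(\omega_J)$ exceeds $n\eta^k(G_f+G_h)/2$.

Let $V_J=\max_lE\{w_l(\omega_J)\mid\text{data}\}$. Given the data and the decision, the $\omega_J$ are independent. The gain therefore has conditional variance at most $CMn$. Its conditional mean is at most $\sum V_J$, with equality for the rule that chooses maximizing indices. Given only the design, the $V_J$ are independent and bounded, and under errors $f$

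$$E(V_J\mid\text{design})=\int\max_lE_\omega\Big\{w_l(\omega)\prod_{t_i\in J}f\big(y_i-\eta\omega K_J(t_i)\big)\Big\}\,dy .$$

Expand the product in $L_1$ to order $k$ in $\eta\omega$, and use (4). There are three cases.

- For an empty cube the expression is zero.
- For a cube with one point, at which $K_J=1$, it is $\eta^k(G_f+O(\eta))$.
- For any other cube, with $N_J$ points, its absolute value is at most $CN_J^{k+1}\eta^k$, because the $j$th derivative of the product has $L_1$ norm at most $CN_J^j$.

Binomial moment bounds show that the sum of $N_J^{k+1}$ over cubes of the last kind has expectation at most $Cn/M$. Hence

$$\sum_JE(V_J\mid\text{design})=n\eta^k(G_f+R),\qquad E|R|\le C(\eta+M^{-1}),$$

and similarly for $h$. By the Markov and Chebyshev inequalities, every rule wins under $f$ with probability at most

$$\pi_n=C\{\eta+M^{-1}+M/(n\eta^{2k})\},$$

while the maximizing rule wins under $h$ with probability at least $1-\pi_n$. Composing that rule with any kernel shows $D_n(f,h)\ge1-2\pi_n$.

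Now $n\eta^{2k}=(L/C_M)^{2k}n^{1-2k\alpha}$. Let $n\to\infty$, then $L\to\infty$ if $2k\alpha=1$, and finally $M\to\infty$. This proves (c).

### Parts (a) and (b)

In case (b) put $h=\nu_\sigma$. We have $(2k+2)\alpha>1$, or equivalently $\alpha/(2\alpha+1)>1/(2k+4)$. We can therefore choose $\kappa\in(0,1)$, and then $\gamma>0$, so small that

$$\delta=n^{-(1+\kappa)/(2k+4)},\qquad m=n^\gamma$$

satisfy

$$n^{-\alpha/(2\alpha+1)}\log n=o(\delta),\quad (m/n)^{\alpha(k+1)}\le\delta^{k+2},\quad m^2\delta\to0,\quad nm^6\delta^{2k+4}\to0. \tag{5}$$

**Reduction to small blocks.** Divide the indices into $2(k+3)$ *classes* by their residues. Each *half* of the sample consists of $k+3$ classes. Cut $[0,1]^d$ into $\lceil n^{(1-\gamma)/d}\rceil^d$ equal cubes. Let the vector $p_i$ consist of $x_i$ and the monomials of degree less than $s$ in $t_i$, after its cube has been rescaled to the unit cube.

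Write $\theta_i=x_i\beta+g(t_i)$. By Taylor's formula, the difference $\Delta$ of any two such mean vectors satisfies, on each cube and for some vector $b$,

$$\Delta_i=p_i'b+O(n^{-(1-\gamma)\alpha}). \tag{6}$$

By Lemma 1 below we may assume that, within each cube and class,

$$\#\{i\}\le Cn^\gamma,\qquad \lambda_{\min}\Big(\sum p_ip_i'\Big)\ge n^\gamma/C. \tag{7}$$

Lemma 2 gives an estimate $\tilde\theta$ in the model, based on the responses of the second half, with $\max_i|\theta_i-\tilde\theta_i|\le\delta$ with probability tending to one. Condition on the design and on those responses, and suppose this bound holds. In the first half, the residuals $r_i=y_i-\tilde\theta_i$ are independent with densities $f(\cdot-\Delta_i)$, where $\Delta=\theta-\tilde\theta$.

We shall convert them, with total variation error $o(1)$, into independent $r_i^*$ with densities $h(\cdot-\Delta_i)$. Adding back $\tilde\theta_i$ then gives, up to $o(1)$, a sample with errors $h$ in the first half and $f$ in the second. Repeating the operation with the halves exchanged, using Lemma 2 for errors $h$, finishes the proof.

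A *block* is the set of first-half indices in one cube. Blocks will be converted independently, and there are at most $n$ nonempty ones. Squared Hellinger distance is subadditive for products. By (5), it is therefore enough to convert each block with

$$\text{squared Hellinger error }O(m^6\delta^{2k+4}). \tag{8}$$

Fix a block, and let $\ell$ denote a class within it. For $i$ in the block and $j\in\ell$, put

$$a_{ij}=p_i'\Big(\sum_{l\in\ell}p_lp_l'\Big)^{-1}p_j,\qquad \bar\Delta_{i\ell}=\sum_{j\in\ell}a_{ij}\Delta_j .$$

From (6) and (7),

$$|a_{ij}|\le C/m,\qquad |\Delta_i-\bar\Delta_{i\ell}|\le C(m/n)^\alpha. \tag{9}$$

**One observation.** Lemma 3 supplies a two-stage randomization of a single observation $r$ with density $f(\cdot-u)$. Its output is $r^*$, and $\mathcal F$ denotes the $\sigma$-field generated by $r$ and the first stage. It also supplies variables $\psi,\psi',c_0,\dots,c_k$, computed from $r$ and the random draws, with these properties:

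- (P1) $\psi$ and $\psi'$ are $\mathcal F$-measurable and bounded by $C$.
- (P2) $E(c_j\mid\mathcal F)=0$ and $|c_j|\le Cm^{1/20}$.
- (P3) At most one of $\psi$, $\psi'$ and the vector $(c_0,\dots,c_k)$ is nonzero.

For a random variable $Y$, let $[Y]$ be the density, relative to $h$, of the signed measure $B\mapsto E_u(Y;r^*\in B)$. Put $q_u=h(\cdot-u)/h$. The lemma gives a fixed function $e\in L_2(h)$ and a constant $v$ such that, in $L_2(h)$ and for $|u|\le\delta$,

$$\begin{aligned}
[1]&=q_u+u^{k+1}e+O(\delta^{k+2}),& [c_j]&=u^je+O(m\delta^{j+1}),\\
[\psi]&=[\psi']=u+O(\delta^2),& [\psi^2]&=v+O(\delta).
\end{aligned} \tag{10}$$

Apply this randomization independently at each index $i$ of the block. Write $\psi_i,\psi_i',c_{i,j}$ for the resulting variables, and $e_i=e(r_i^*)$. From now on $\mathcal F$, brackets and norms refer to the whole block, with the product of copies of $h$ as reference measure. The target density is $Q=\prod_iq_{\Delta_i}$.

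The output density differs from $Q$ by about $\sum\Delta_i^{k+1}e_i$, which is too large for (8). We shall reweight the second stage so that $\Delta_i^{k+1}$ is replaced by a product of $k+1$ of the small differences in (9).

**The weight.** Define

$$U_{i\ell}=\sum_{j\in\ell}a_{ij}\psi_j,\qquad U'_{i\ell}=\sum_{j\in\ell}a_{ij}\psi'_j .$$

For each $i$ choose a set $\mathcal C_i$ of $k+1$ classes not containing $i$, and put

$$A_i=-c_{i,k}\sum_{\ell\in\mathcal C_i}U_{i\ell},\qquad
B_i=\sum_{S\subset\mathcal C_i,\ |S|\ge2}(-1)^{|S|}c_{i,k+1-|S|}\prod_{\ell\in S}U'_{i\ell}.$$

If $k\ge2$, put $B_{ij}=0$. If $k=1$, choose for each pair $i<j$ two distinct classes $\ell,\ell'$ containing neither index, and put

$$B_{ij}=\lambda_{ij}\big\{(c_{i,1}-c_{i,0}U'_{i\ell})(c_{j,1}-c_{j,0}U'_{j\ell'})-c_{i,1}c_{j,1}\big\},\qquad \lambda_{ij}=v\sum_la_{il}a_{jl}.$$

The last sum runs over the indices in the classes of $\mathcal C_i\cap\mathcal C_j$, so $|\lambda_{ij}|\le C/m$. Define

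$$W=\prod_l(1+A_l)+\sum_iB_i\prod_{l\ne i}(1+A_l)+\sum_{i<j}B_{ij}\prod_{l\ne i,j}(1+A_l). \tag{11}$$

Each monomial of $W$ contains at most one factor $c$ from each index. Hence $E(W\mid\mathcal F)=1$.

Let $\mathcal E\in\mathcal F$ be the event that all $|U_{i\ell}|$ and $|U'_{i\ell}|$ are at most $m^{-2/5}$. Set $W_0=W$ on $\mathcal E$ and $W_0=1$ otherwise. The conversion performs the first stage unchanged and draws the second stage with relative density

$$W_0^+/E(W_0^+\mid\mathcal F).$$

This is a Markov kernel that does not involve $\Delta$. Let $P$ be the density of its output. We shall prove

$$\|P-[W]\|_1=O(n^{-3}), \tag{12}$$

$$\|[W]-Q\|_2=O(m^3\delta^{k+2}). \tag{13}$$

Both proofs use a factorization. Let $Y$ be a function of all the $\psi_l$ and $\psi_l'$. For a set $J$ of indices, let $Y_J$ be $Y$ with the variables indexed by $J$ set to zero. By (P3) and independence,

$$\Big[Y\prod_{i\in J}c_{i,j_i}\Big]=[Y_J]\prod_{i\in J}[c_{i,j_i}], \tag{14}$$

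where $[Y_J]$ is taken over the remaining indices. If $Y$ depends only on the $\psi_l$, some of the factors $c_{i,j_i}$ may be replaced by $\psi_i'$. Norms of these tensor products multiply. Also, by (10) and (5),

$$\|[Y_J]\|_2\le(1+C\delta)^{Cm}\sup|Y|\le2\sup|Y|,\qquad \|[c_{i,j}]\|_2\le C\delta^j,\qquad \|[\psi_i']\|_2\le C\delta. \tag{15}$$

**Proof of (12).** Condition on $\mathcal F$ and suppose $\mathcal E$ occurs. For large $n$ all $|A_l|\le1/2$, so $\prod(1+A_l)$ is a probability density for the second stage. Under it, the vectors $(c_{i,0},\dots,c_{i,k})/(1+A_i)$ are independent, centered and bounded by $Cm^{1/20}$.

We have $W=(1+\Xi)\prod(1+A_l)$. Here $\Xi$ is a linear form in these vectors with coefficients $O(m^{-4/5})$, plus a bilinear form over distinct indices with coefficients $O(m^{-7/5})$. For martingale differences and $p\ge2$, Burkholder's inequality gives $\|\sum d_j\|_p^2\le C_p\sum\|d_j\|_p^2$. Applying it once to the linear form and twice to the bilinear form yields

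$$\|\Xi\|_p\le C_p\big(m^{1/2-4/5+1/20}+m^{1-7/5+1/10}\big)\le C_pm^{-1/4}.$$

Since $(1+\Xi)^-\le|\Xi|^p$, a large fixed $p$ gives $E(W_0^-\mid\mathcal F)=O(n^{-3})$. Thus $\|P-[W_0]\|_1=O(n^{-3})$.

Next, $W-W_0=(W-1)1_{\mathcal E^c}$. Even with any set of its summands deleted, each $U_{i\ell}$ or $U'_{i\ell}$ has mean $O(\delta)$ and consists of at most $Cm$ independent terms bounded by $C/m$. Hoeffding's inequality therefore bounds the probability of $\mathcal E^c$, after any such deletion, by $Cm\exp(-m^{1/5}/C)$.

Expand $W-1$ and apply (14) in $L_1$. Each factor $A_l$ contributes at most $C\delta^k$, so

$$\|[W]-[W_0]\|_1\le Cm^2(1+C\delta^k)^{Cm}\,m\exp(-m^{1/5}/C)=O(n^{-3}).$$

This proves (12).

**Proof of (13).** Expand the products in (11). By (14) and (15), a product of $p$ factors $A$ has a bracket of norm at most $2(C\delta^k)^p$. Terms with $p\ge3$ therefore contribute $O(m^3\delta^{3k})$ in total, and those with $p=2$ contribute $O(m^2\delta^{2k})$. These are within the error in (13), except when $p=2$ and $k=1$.

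Each $B_i$ or $B_{ij}$ is a combination of products of variables $c$ and $\psi'$ at distinct indices. The absolute coefficients have bounded sum, and each product has bracket $O(\delta^{k+1})$. Multiply such a product by $p$ factors $A$. The result is zero if one of their indices carries a factor $\psi'$. Otherwise (14) bounds its bracket by $C\delta^{k+1}(C\delta^k)^p$. All terms containing both a $B$ and an $A$ thus contribute $O(m^3\delta^{2k+1})$, which is also within the allowed error.

We evaluate the remaining terms from (10), noting that any product of factors $[1]$ or $q_{\Delta_l}$ over distinct indices is $1+O(m\delta)$. This gives

$$\begin{aligned}
[1]&=Q+\sum_i\Delta_i^{k+1}e_i+O(m^2\delta^{k+2}),\\
[A_i]&=-e_i\Delta_i^k\sum_{\ell\in\mathcal C_i}\bar\Delta_{i\ell}+O(m\delta^{k+2}),\\
[B_i]&=e_i\sum_{S\subset\mathcal C_i,\ |S|\ge2}(-1)^{|S|}\Delta_i^{k+1-|S|}\prod_{\ell\in S}\bar\Delta_{i\ell}+O(m\delta^{k+2}).
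\end{aligned}$$

Adding these,

$$[1]+\sum_i[A_i+B_i]=Q+\sum_ie_i\prod_{\ell\in\mathcal C_i}(\Delta_i-\bar\Delta_{i\ell})+O(m^2\delta^{k+2}).$$

By (9) and (5), each product is $O(\delta^{k+2})$. This proves (13) for $k\ge2$.

For $k=1$, apply (14) to $A_iA_j$. Products $\psi_l\psi_{l'}$ with $l\ne l'$ have brackets $O(\delta^2)$, while the squares produce $\lambda_{ij}$. Hence

$$[A_iA_j]=\lambda_{ij}e_ie_j\Delta_i\Delta_j+O(m\delta^3).$$

The definition of $B_{ij}$ now gives

$$[A_iA_j+B_{ij}]=\lambda_{ij}e_ie_j(\Delta_i-\bar\Delta_{i\ell})(\Delta_j-\bar\Delta_{j\ell'})+O(m\delta^3)=O(m\delta^3).$$

Summing over pairs completes the proof of (13).

**Proof of (8).** With $R=[W]-Q$, comparison through $[W]^+$ gives the pointwise inequality

$$(\sqrt P-\sqrt Q)^2\le2|P-[W]|+4R^2+2|R|\,1_{\{Q<1/2\}}.$$

If $Q<1/2$, some $q_{\Delta_i}$ differs from 1 by at least $1/(Cm)$. By (3) for $h$, this event has reference probability at most

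$$Cm\{C_p(m\delta)^p+m^2\delta^{2k+4}\}=O(m^3\delta^{2k+4})$$

for a large fixed $p$. Integrating the pointwise inequality and using (12), (13) and Cauchy–Schwarz gives (8). It remains to prove the three lemmas.

**LEMMA 1.** *For each fixed $\gamma\in(0,1)$, (7) holds for all cubes and classes with probability tending to one.*

**PROOF.** Condition on $T$ lying in a given cube. Consider $b_0X$ plus a rescaled polynomial in $T$ with coefficient vector $b$. Its $L_2$ norm is at least $|b_0|/C$, by the assumption on $\operatorname{Var}(X|T)$. It is also at least $|b|/C-|b_0|$, by the density bounds. So the conditional expectation of $p_ip_i'$ is uniformly positive definite.

Each cube has probability of order $n^{\gamma-1}$, and the $p_i$ are bounded. Bernstein's inequality, applied to the counts and matrix entries, bounds the probability of any failure by $Cn\exp(-n^\gamma/C)$. □

**LEMMA 2.** *For a known error density, the design and the responses of either half yield an estimate $\tilde\theta$ in the model such that $\max_{i\le n}|\tilde\theta_i-\theta_i|\le\delta$ with probability tending to one, uniformly in $\beta$ and $g$.*

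**PROOF.** Use the cubes and vectors $p_i$ corresponding to the exponent $\gamma_1=2\alpha/(2\alpha+1)$. Let $\Phi$ be the standard normal distribution function and $\mu(u)=E\Phi(u+\varepsilon)$. On $[-2L,2L]$, $\mu'$ lies between two positive constants. Over a finite $n^{-1}$-net of the parameter set in the supremum norm, minimize

$$\max_{\text{cubes}}\Big|n^{-\gamma_1}\sum p_i\{\Phi(y_i)-\mu(\tilde\theta_i)\}\Big|,$$

the sum being over the points of the given half in the cube. By Lemma 1 and Hoeffding's inequality, with probability tending to one the criterion is $O(n^{-\gamma_1/2}\log n)$ at both the truth and the minimizer. Subtracting gives

$$\Big|n^{-\gamma_1}\sum w_ip_i\Delta_i\Big|=O(n^{-\gamma_1/2}\log n),$$

where $\Delta=\theta-\tilde\theta$ and $1/C\le w_i\le C$. Insert (6), use (7), and note that $(1-\gamma_1)\alpha=\gamma_1/2$. We obtain $|b|=O(n^{-\gamma_1/2}\log n)$ in every cube. The result follows from (6) and (5). □

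**LEMMA 3.** *Under the hypothesis of part (a) or (b) of the Theorem, there is a randomization satisfying (P1)–(P3) and (10).*

**PROOF.** Fourier transformation shows that $f,f',\dots,f^{(k)}$ are linearly independent. By (3) there are therefore bounded functions $\chi_j$ with

$$E\chi_j(\varepsilon+u)=u^j+O(|u|^{k+1}),\qquad0\le j\le k. \tag{16}$$

We also use the theorem of Strassen (1965): integrable random vectors $U\preceq V$ can be coupled so that $E(V\mid U)=U$.

*Case (a).* Choose $\rho>1$ with $\rho S_k(h)\preceq S_k(f)$. Take Strassen's coupling and draw the errors conditionally independently given their respective scores. This gives $\varepsilon\sim f$ and $\varepsilon^*\sim h$ with

$$E\{\varphi_j^f(\varepsilon)\mid\varepsilon^*\}=\rho\varphi_j^h(\varepsilon^*),\qquad j\le k.$$

Let $\mathcal K_0$ be the conditional law of $\varepsilon^*$ given $\varepsilon$.

At the first stage draw $b\in\{0,1,2,3\}$, giving probability $1/\rho$ to 0 and $\pi=(1-1/\rho)/3$ to each other value. At the second stage draw $r^*$ from $\mathcal K_0(r,\cdot)$ if $b=0$, and independently from $h$ otherwise. By (3), the expansion of $[1]$ in (10) holds with

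$$e=\frac{\rho^{-1}E\{\varphi^f_{k+1}(\varepsilon)\mid\varepsilon^*=\cdot\}-\varphi^h_{k+1}}{(k+1)!}.$$

This function is centered and has all moments. Let $\tilde e$ be $e$ truncated at $\pm m^{1/20}$ and recentered. Since $m$ is a power of $n$, $\|\tilde e-e\|_2=O(\delta)$. Put

$$\psi=\pi^{-1}\chi_1(r)1_{\{b=1\}},\qquad\psi'=\pi^{-1}\chi_1(r)1_{\{b=2\}},\qquad c_j=\pi^{-1}\chi_j(r)\tilde e(r^*)1_{\{b=3\}}.$$

The remaining assertions follow from (16) and the independence of $r$ and $r^*$ when $b\ne0$.

*Case (b).* Choose $\sigma_0<\sigma$ with $S_k(\nu_{\sigma_0})\preceq S_k(f)$. The same coupling argument turns $r$ into a variable $w_0$ whose density relative to $\nu_{\sigma_0}$ is

$$\nu_{\sigma_0}(\cdot-u)/\nu_{\sigma_0}+u^{k+1}e_0+O(|u|^{k+2}) \tag{17}$$

in $L_2$, where $e_0$ is centered and has all moments. Choose $a,\tau>0$ with $\sigma_0^2(1+a^2)+\tau^2=\sigma^2$. With independent standard normal $Z,Z'$, put

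$$w=w_0+a\sigma_0Z,\qquad z=w_0-a^{-1}\sigma_0Z,\qquad r^*=w+\tau Z'.$$

The first stage draws $w_0$, $Z$ and a uniform $b\in\{1,2,3\}$. The second draws $Z'$.

If $w_0$ were exactly $N(u,\sigma_0^2)$, then $w$ and $z$ would be independent normal variables with mean $u$, and $r^*$ would be $N(u,\sigma^2)$. By (17), the expansion of $[1]$ therefore holds with $e=E_0(e_0\mid r^*)$. Moreover, for any bounded function $Y$ of $(w,z,b,Z')$, the bracket $[Y]$ differs from its value under exact normality by $O(\delta^{k+1}\sup|Y|)$.

Let $\nu$ be the density of $w$ at $u=0$, and put

$$\bar e(w)=E_0(e_0\mid w),\qquad V(w)=\frac1{\nu(w)}\int_w^\infty\bar e\,\nu=-\frac1{\nu(w)}\int_{-\infty}^w\bar e\,\nu .$$

The normal Mills ratio is bounded on the positive half-line. So $|V(w)|$ is at most a constant times the average of $|\bar e|$ over the tail beyond $w$, and Hardy's inequality shows that $V$ has all moments. For smooth compactly supported $G$, two integrations by parts give

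$$E_0\{\tau^{-1}V(w)Z'G(r^*)\}=E_0\{V(w)G'(r^*)\}=E_0\{\bar e(w)G(r^*)\}.$$

Thus $\zeta=\tau^{-1}V(w)Z'$ satisfies $E_0(\zeta\mid r^*)=e$. Form $\tilde\zeta$ by truncating both $V(w)$ and $Z'$ at $\pm m^{1/40}$. Then $E(\tilde\zeta\mid\mathcal F)=0$ by symmetry, and $\|\tilde\zeta-\zeta\|_2=O(\delta)$ at $u=0$.

Take the functions (16) for the normal location family of $z$, and put

$$\psi=3\chi_1(z)1_{\{b=1\}},\qquad\psi'=3\chi_1(z)1_{\{b=2\}},\qquad c_j=3\chi_j(z)\tilde\zeta\,1_{\{b=3\}}.$$

Properties (P1)–(P3) are immediate. Under exact normality, $z$ is independent of $(w,Z')$ and $[\tilde\zeta]=e+O(m^{1/20}\delta)$. This gives the remaining relations in (10), and the correction for (17) is within their stated errors. □

## 3. Proofs of the corollaries and the proposition

**PROOF OF COROLLARY 1.** Here $k=1$ and $\rho_1(f,h_\sigma)=\sigma\rho_1(f,h)$, so the first assertion follows from the Theorem.

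Two centered real variables are in convex order exactly when the integrals of their quantile functions over $(u,1)$ are ordered for every $u$. If $f$ is log-concave, then $\varphi_1^f$ is nondecreasing, and this integral is

$$\int_{F^{-1}(u)}^\infty\varphi_1^ff=f(F^{-1}(u)).$$

The same formula holds for $h$, and (2) follows. □

**PROOF OF COROLLARY 2.** If $h=f*\mu$, add independent noise with law $\mu$ to each response.

Conversely, part (c) of the Theorem gives $S_k(h)\preceq S_k(f)$ for every $k$. As in Lemma 3, there are couplings of $f$ and $h$ under which

$$E\{\varphi_j^f(\varepsilon)G(\varepsilon^*)\}=E\{\varphi_j^h(\varepsilon^*)G(\varepsilon^*)\}$$

for $j\le k$ and bounded continuous $G$. The marginals are fixed, so these couplings are tight and each integrand is uniformly integrable. A weak limit therefore satisfies the identity for all $j$.

Its conditional law $\mathcal K_0$ maps $f^{(j)}$ to $h^{(j)}$ for every $j\ge0$. Both $u\mapsto\mathcal K_0f(\cdot-u)$ and $u\mapsto h(\cdot-u)$ are real analytic in total variation norm, so they agree for all real $u$. By the theorem of Boll (1955) [see also Torgersen (1972)], a kernel carrying $f(\cdot-u)$ to $h(\cdot-u)$ for all $u$ exists only if $h=f*\mu$ for a probability measure $\mu$. □

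**PROOF OF THE PROPOSITION.** Comparing variances gives $\sigma_1\ge I^{-1/2}$, and deleting a coordinate gives $\sigma_k\le\sigma_{k+1}$. A variable below a bounded variable in convex order is bounded, which proves (a).

For (c), suppose $\sup_k\sigma_k<\sigma<\infty$. Adding normal noise and using Jensen's inequality shows $S_k(\nu_\sigma)\preceq S_k(\nu_{\sigma_0})$ for $\sigma_0<\sigma$. Hence $S_k(\nu_\sigma)\preceq S_k(f)$ for all $k$, and the preceding proof gives $\nu_\sigma=f*\mu$. Every convolution factor of a normal law is normal [Cramér (1936)], so $f$ is normal.

For (b), fix $k$. Consider the densities

$$\nu_{1/\sigma}(w)\exp\{uw-u^2/(2\sigma^2)\}, \tag{18}$$

which are those of a $N(u,\sigma^2)$ variable divided by $\sigma^2$. We construct, for large $\sigma$, a transition density $K(w|x)$ such that $\int K(w|x)f(x-u)\,dx$ agrees with (18) to order $k$ at $u=0$. The normal scores are then conditional expectations of the scores of $f$, and Jensen's inequality gives $\sigma_k\le\sigma$.

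Let $E_w$ and $\mu_w$ denote expectation and mean under the tilted density. Take a smooth cutoff $0\le\vartheta\le1$, supported in $[-1,1]$ and equal to 1 near 0. Seek $b_w(x)=(\vartheta P_w)((x-\mu_w)/R)$, with $P_w$ a polynomial of degree at most $k$, such that

$$E_wb_w(\varepsilon+u)=e^{-u^2/(2\sigma^2)}+O(|u|^{k+1}).$$

This is a linear system for $P_w$. For any such polynomial $P$, Chebyshev's inequality shows that $E_w(\vartheta P)^{(j)}((\varepsilon-\mu_w)/R)\to P^{(j)}(0)$ as $R\to\infty$, uniformly in $w$. So, for a large fixed $R$ and all large $\sigma$, the system has a unique solution close to the constant 1, and $0\le b_w\le2$.

Let $V_j(w)$ be the coefficient of $u^j$ in the exponential in (18). With $\chi_j$ as in (16) and a small fixed $w_*>0$, put

$$K(w|x)=\nu_{1/\sigma}(w)\times\begin{cases}e^{wx}b_w(x)/Ee^{w\varepsilon},&|w|>w_*,\\[2pt] 1+\sum_{j=1}^kV_j(w)\chi_j(x)+r(x),&|w|\le w_*,\end{cases}$$

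where $r(x)$ is chosen to make the total mass one.

Without $r$, both expressions give the required Taylor coefficients at every $w$. Since (18) has total mass one, integration over $w$ shows that $Er(\varepsilon+u)=O(|u|^{k+1})$. Including $r$ therefore leaves those coefficients unchanged.

It remains to check positivity. The variance bound gives $|\mu_w|\le C(1+|w|)$, so the first expression is at most $Ce^{Cw^2}$, uniformly in $x$. Its integral against $\nu_{1/\sigma}$ over $|w|>w_*$ tends to zero as $\sigma\to\infty$. So do the integrals of $V_j\nu_{1/\sigma}$ over $|w|\le w_*$ for $j\ge1$. Hence $\sup|r|\to0$. Finally, $V_j(w)\to w^j/j!$ uniformly on $|w|\le w_*$. Choosing $w_*$ small and then $\sigma$ large makes $K$ nonnegative. □
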